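# Profile-guided Register Allocation with Moves: An O(log log r)-Approximation for Structured Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register allocation can be posed as a partial constraint satisfaction problem over a control-flow graph: choose the contents of $r$ registers at every program point, and pay whenever a register switches to another variable. Known exact algorithms for structured programs are exponential in $r$. We study the number of *executed* switches under a given execution profile, which accounts for both reloads and register-to-register moves. For goto-free programs with arbitrarily nested conditionals, loops, `break` and `continue`, we give a randomized algorithm with expected approximation ratio $O(\log\log r)$. Its running time is polynomial in the input size and in $r$. On arbitrary control-flow graphs we obtain ratio $O(\log r)$, and we prove a matching $\Omega(\log r)$ hardness result under the Unique Games Conjecture. Under that conjecture, structured control flow therefore improves the attainable ratio exponentially. Finally, the case $r=1$, which is bank selection with the same objective, is solved exactly on every control-flow graph by logarithmically many maximum flows.

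**Keywords:** Structured Programs · Register Allocation · Control-flow Graphs · Graph Decompositions · Approximation Algorithms.

## 1 Introduction

***Register Allocation as a PCSP.*** A partial constraint satisfaction problem (PCSP) asks for a labeling of the vertices of a graph that minimizes a sum of edge costs. Cai and Goharshady [1] solve PCSPs over the control-flow graph (CFG) of a structured program by dynamic programming on its Series-Parallel-Loop (SPL) decomposition [2]. In their formulation of register allocation, a label describes the contents of all registers, and switching the content of a register incurs a cost. With $r$ registers and up to $V$ live variables, their running time is $O(|G|\,r^6V^{6r})$. For unbounded $r$, the problem is NP-hard already for a single loop, where it encodes circular-arc coloring [3].

***Algorithms with Guarantees.*** The earlier exact algorithms for structured programs are also exponential in $r$ [2,4,5]. Polynomial-time guarantees are known for related objectives. Thorup [6] approximates the number of registers that a structured program needs. Farach-Colton and Liberatore [7] give a 2-approximation for loads and stores within one basic block, where moves are unnecessary. For whole procedures, Appel and George [8] choose spills by integer programming and then remove moves heuristically. We know of no earlier polynomial-time algorithm with a logarithmic or better ratio for reloads and moves together.

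With one register, the problem is the placement of bank selection instructions [9]. For code size, this is NP-hard on general graphs, has a 2-approximation, and is polynomial on structured programs [1,10,11].

***Control-flow Graphs and their Profiles.*** The exact algorithms above exploit the small separators of structured programs. This alone cannot remove the exponential dependence on $r$, since even one vertex has exponentially many labels. We also use a second property. When a compiler optimizes for speed, edge weights are execution counts, so they are sums of walks. We ask whether structure still helps for such weights when the algorithm must be polynomial in $r$.

***Our Contribution.*** Throughout, the cost is the number of executed register switches under a profile. Precise definitions are in Sections 2 and 3. Our main result is the following.

**Theorem 1.** *For structured goto-free programs with a profile and $r\ge4$ registers, a randomized algorithm finds an allocation of expected cost $O(\log\log r)\cdot\mathrm{OPT}$, in time polynomial in the input size and $r$.*

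The hidden constant is absolute. In particular, it does not depend on the nesting depth. The next theorem shows that the structure is essential.

**Theorem 2.** *For arbitrary CFGs with a profile and $r\ge2$, a randomized polynomial-time algorithm achieves expected ratio $O(\log r)$. Assuming the Unique Games Conjecture, approximation within $(\log_2r)/32$ is NP-hard for every sufficiently large fixed $r$.*

**Theorem 3.** *For $r=1$, an arbitrary CFG $G$ with a profile, and $b\ge2$ banks, an optimal allocation can be found by $O(\log b)$ maximum-flow computations on graphs of size $O(|G|)$.*

***Techniques and their Origins.*** Between two program points, some variables leave the registers and others arrive. An allocation induces a matching between the two groups, and moves are forced when the matching of a program fragment disagrees with those of its parts. We express this in a linear program. We then round its fractional matchings consistently down the SPL decomposition, using only $O(\log\log r)$ layers of samples. These two steps, and the treatment of jumps, are the new parts of Theorem 1.

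The layers are in the spirit of the logarithmic method [12] and its use with augmenting paths in online matching [13]. We also use partitions of minor-free graphs [14] at locally varying scales, as in Lipschitz extension [15]. Lemmas 1 and 2 are variants of known tools. The hardness proof follows the approach of [16,17], and Theorem 3 rests on isolating cuts [18,19].

***Organization.*** Section 2 recalls SPL decompositions and defines profiles. Section 3 proves Theorem 1. Section 4 treats arbitrary CFGs, and Section 5 treats bank selection.

## 2 SPL Decompositions

***Structured Programs.*** As in [1,2], programs are generated by

$$P:=\epsilon\mid\texttt{break}\mid\texttt{continue}\mid P;P\mid\texttt{if }\varphi\texttt{ then }P\texttt{ else }P\texttt{ fi}\mid\texttt{while }\varphi\texttt{ do }P\texttt{ od}.$$

In a whole program, every `break` and `continue` lies inside a loop.

***SPL Graphs.*** The graph of a subprogram $P$ has a start vertex $S_P$ and three exits $T_P,B_P,C_P$.

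1. *Atomic.* The statements $\epsilon$, `break` and `continue` give one edge from $S_P$ to $T_P$, $B_P$ and $C_P$, respectively.
2. *Series.* For $P_1;P_2$, identify $T_{P_1}$ with $S_{P_2}$, and call this vertex the *midpoint*. Also identify the two $B$ vertices and the two $C$ vertices. Put $S_P=S_{P_1}$ and $T_P=T_{P_2}$.
3. *Parallel.* For a conditional, identify corresponding special vertices of the branches.
4. *Loop.* For a loop with body $\Pi$, add four new special vertices $S,T,B,C$ and the edges $(S,S_\Pi)$, $(S,T)$, $(T_\Pi,S)$, $(C_\Pi,S)$, $(B_\Pi,T)$.

We keep parallel edges separate. The resulting graph $G=(V,E)$ has treewidth at most 7: for each node of the parse tree, form a bag from its special vertices and those of its children.

***Profiles.*** A *run* of an arbitrary CFG is a directed walk from its entry to its exit. A run of a structured program is the walk traced by a terminating execution, with arbitrary outcomes for the tests. A *profile* $w:E\to\mathbb Q_{\ge0}$ is a nonnegative combination of the edge-count vectors of runs. Only $w$ is given as input. By scaling, we may assume that the coefficients sum to 1.

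For $Z\in\{T,B,C\}$, let $w_Z(P)$ be the weight of the edges of $P$ that enter $Z_P$. This counts the executions of $P$ that end there. Put $w(P)=\sum_Zw_Z(P)$. If $w(P)=0$, all edges of $P$ have weight zero.

***The Random Run.*** Execute the program with independent random choices. At a conditional $P$, take branch $P_i$ with probability $w(P_i)/w(P)$. At a loop test, enter the body with probability $w(\Pi)/(w(\Pi)+w(S,T))$.

If $w(P)>0$, a random execution of $P$ traverses each edge $e$ of $P$ exactly $w(e)/w(P)$ times in expectation. This follows by structural induction. In the series case, use $w_T(P_1)=w(P_2)$. In the loop case, each test is the last one with probability $w(P)/(w(\Pi)+w(S,T))$. Thus the random run of the whole program has expected edge counts $w$.

***Regions.*** A *region* is either the whole program or a loop. Its *skeleton* is obtained by replacing each outermost loop $L'$ of the program, respectively of the loop body, with one edge $(S_{L'},T_{L'})$ of weight $w(L')$. We call the edges of a skeleton *links*. Every edge of $G$, and every loop, is a link of exactly one region.

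## 3 Our Algorithm

***Our Setting.*** We are given a set $D$ of variables and a demand $U_v\subseteq D$ with $|U_v|\le r$ at each vertex. Taking $U_v$ to be the operands at $v$ permits spilling. Taking it to be all live variables forbids spilling. The entry and exit have no demands.

An *assignment* is a map $f:[r]\to D\cup\{\bot\}$ that holds no variable twice. It is *full* if it does not use $\bot$. An *allocation* gives every vertex an assignment $f_v$ holding all of $U_v$, with empty registers at the entry and exit. Its cost is

$$\sum_{(u,v)\in E}w(u,v)\cdot\big|\{j: f_v(j)\notin\{f_u(j),\bot\}\}\big|,$$

and $\mathrm{OPT}$ is the minimum cost.

Updating a variable in place is free. Putting it into a register that did not hold it costs one unit, whether this happens by a load, a move or a definition. If definitions were free, even deciding whether $\mathrm{OPT}=0$ would be NP-hard by [3], and no multiplicative guarantee could be expected.

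***A Symmetric Cost.*** Let $\operatorname{ham}(f,g)$ count the registers on which two assignments differ, and put $H(f)=\sum_{(u,v)\in E}w(u,v)\operatorname{ham}(f_u,f_v)$. Along a run, a register is emptied at most as often as it is written. Hence $H$ lies between the cost and twice the cost.

Add $r$ *blank* variables to $D$, and demand them at the entry and exit. Replacing $\bot$ in register $j$ by the $j$-th blank turns an optimal allocation into a family of full assignments with $H\le2\,\mathrm{OPT}$. Conversely, erasing blanks does not increase $H$. It therefore suffices to meet the new demands with small $H$.

***Notation.*** A *segment* is an ordered pair of vertices. In this section, a *walk* $W$ is a sequence of segments $(v_0,v_1),\dots,(v_{n-1},v_n)$, which need not be edges. For a function $\delta$ on segments, $\delta(W)$ is its sum over these steps. For a pseudometric $\delta$, the *excess* of $W$ is

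$$\operatorname{exc}_\delta(W)=\delta(W)-\delta(v_0,v_n)\ge0.$$

We identify a matching with its 0/1 matrix, and write $|X|$ for the sum of the entries of a nonnegative matrix. Given matchings $M,M_1,\dots,M_n$, a pair of $M$ is *lost* if it lies in no $M_j$. Then

$$\Big\|M-\sum_jM_j\Big\|_1=\sum_j|M_j|-|M|+2\cdot(\text{number of lost pairs}).\tag{1}$$

***Two Rounding Tools.*** The first tool chooses which variables stay in registers. It uses sequential Poisson sampling [20]. Related samplers that also preserve marginals are developed in [21–23], with constant stretch obtained in [23]. We need less, and give a direct proof.

**Lemma 1.** *There is an efficiently sampled random map from vectors $y\in[0,1]^D$ with $\sum_xy_x=r$ to sets $R(y)$ of size at most $r$ such that:*

- *$R(y)$ contains every $x$ with $y_x=1$;*
- *$\|y-\mathbf 1_{R(y)}\|_1\le3\kappa$, where $\kappa=r-|R(y)|+1$;*
- *$\mathbb E|R(y)\triangle R(y')|=O(\|y-y'\|_1)$.*

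*Proof.* Draw $\eta_x\in[0,1]$, $\xi\in[0,\frac12]$ and $\theta\in[\frac12,1]$ uniformly and independently. Put $p_x=\min\{1,2(1-y_x)\}$ and $m=\lfloor\sum_xp_x+\xi\rfloor$. Let $\Lambda$ consist of the $m$ elements of the support of $p$ with the smallest ratios $\eta_x/p_x$. Set $R=\{x:y_x\ge\theta\}\setminus\Lambda$. The first property is immediate.

Let $\phi=\sum_x\min\{y_x,1-y_x\}$. Then $\sum_xp_x=|D|-r+\phi$, so $|R|\le r-\lfloor\phi\rfloor$ and $\phi<\kappa$. Consequently,

$$\|y-\mathbf 1_R\|_1=2\sum_{x\in R}(1-y_x)+r-|R|\le3\kappa.$$

The threshold set changes by at most $2\|y-y'\|_1$ in expectation. Since $\Lambda$ is defined for all $p\in[0,1]^D$, it remains to show that raising one $p_x$ by $\delta$ changes $\Lambda$ by $O(\delta)$. The expected increase of $m$ is at most $2\delta$. So fix $\xi$ and hold $m\ge1$ at its old value.

Let $t$ be the $m$-th smallest ratio among the other variables, or $\infty$ if there is none. The set changes by at most one exchange, and only if $p_xt\le\eta_x\le(p_x+\delta)t$. If $p_x\ge\frac14$, this requires $t\le4$ and has probability at most $4\delta$.

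Otherwise, the probability is at most $\delta\,\mathbb Et$, and the other coordinates sum to at least $m-\frac34$. Fix $z\ge8$, and let $g$ count those that are at least $1/z$. Their ratios are at most $z$, so $t\le z$ if $g\ge m$. If $g<m$, the remaining coordinates sum to at least $(m-g)/4$. The number of their ratios that are at most $z$ has mean at least $z(m-g)/4\ge2(m-g)$. A Chernoff bound gives $\Pr[t>z]\le e^{-z/32}$. Hence $\mathbb Et\le40$. ∎

The second tool places a set into slots. It is a standard form of history-independent hashing; see [24,25].

**Lemma 2.** *There is an efficiently sampled random map $h$ placing each set of at most $q$ variables into $q$ slots such that*

$$\mathbb E\operatorname{ham}(h(R),h(R'))\le(1+\ln q)\,|R\triangle R'|.$$

*The factor can be replaced by 2 if $|R|,|R'|\le q/2$.*

*Proof.* Give each variable an independent uniform ranking of the slots. In a fixed order, let each variable take its favorite free slot. By passing through $R\cap R'$, it suffices to consider $R'=R\cup\{x\}$.

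Once $x$ is placed, the process on $R'$ always has exactly one extra occupied slot. A later variable is placed differently only if it takes that slot in the process on $R$. With $i$ variables already placed there, this has probability $1/(q-i)$. The expected distance is thus at most $1+\sum_{i=0}^{|R|-1}1/(q-i)$, which gives both bounds. ∎

***Chains.*** Let $f,g$ be full assignments holding the sets $R_f,R_g$. Start at $x_0\in R_f\setminus R_g$. Let $x_i$ be the content in $g$ of the register that holds $x_{i-1}$ in $f$, and stop at the first $x_c\notin R_f$. We call this sequence a *chain*. Different chains share no variables or registers. The pairs $(x_0,x_c)$ form a perfect matching $M(f,g)$ between $R_f\setminus R_g$ and $R_g\setminus R_f$.

Put $d(f,g)=|R_f\setminus R_g|$ and $\rho=\operatorname{ham}+d$.

**Lemma 3.** *For full assignments $f,h,g$,*

$$\|M(f,g)-M(f,h)-M(h,g)\|_1\le4\big(\rho(f,h)+\rho(h,g)-\rho(f,g)\big).$$

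*Proof.* Take excesses along $f,h,g$. We have

$$\operatorname{exc}_d=|(R_f\cap R_g)\setminus R_h|+|R_h\setminus(R_f\cup R_g)|.\tag{2}$$

Call register $j$ *foreign* if $h(j)\notin\{f(j),g(j)\}$. There are at most $\operatorname{exc}_{\operatorname{ham}}$ foreign registers. For each one, discard the chain of $(f,g)$ that uses $j$ and the chain that contains $h(j)$.

In a remaining chain, every register holds in $h$ either its old content or its new content, and no variable of the chain is held elsewhere. If all contents are old, it is a chain of $(h,g)$. If all are new, it is a chain of $(f,h)$. A new content cannot be followed by an old one, as a variable would be duplicated. So in the mixed case an old content is followed by a new one, and the variable between them lies in $(R_f\cap R_g)\setminus R_h$.

At most $2\operatorname{exc}_{\operatorname{ham}}+\operatorname{exc}_d$ pairs are therefore lost. Apply (1). ∎

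***The Linear Program.*** The unknowns are vectors $y_v\in[0,1]^D$, nonnegative $D\times D$ matrices $X_{uv}=X_{vu}^{\mathsf T}$, and numbers $\rho(u,v)=\rho(v,u)$ with $\rho(v,v)=0$. Minimize $\sum_{e\in E}w(e)\rho(e)$ subject to the following, for all $u,m,v\in V$ and $a\in D$:

$$
\begin{gathered}
\sum_xy_v(x)=r,\qquad y_v(x)=1\ \ (x\in U_v),\qquad |X_{uv}|\le\rho(u,v),\\
y_u(a)-y_v(a)\le\sum_bX_{uv}(a,b)\le\min\{y_u(a),\,1-y_v(a)\},\\
\|X_{uv}-X_{um}-X_{mv}\|_1\le4\big(\rho(u,m)+\rho(m,v)-\rho(u,v)\big).
\end{gathered}\tag{3}
$$

This is a linear program of polynomial size. By Lemma 3, its value is at most $4\,\mathrm{OPT}$. Fix an optimal solution. The constraints imply that $\rho$ is a pseudometric and that $\|y_u-y_v\|_1\le2\rho(u,v)$.

***Filling the Registers.*** We next replace the vectors $y_v$ by sets $\bar R_v$ of exactly $r$ variables, some of them dummies. Given such sets and a segment $Q=(u,v)$, write

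$$A_Q^-=\bar R_u\setminus\bar R_v,\qquad A_Q^+=\bar R_v\setminus\bar R_u,\qquad d(Q)=|A_Q^-|=|A_Q^+|.$$

A *matching on $Q$* is a matching between $A_Q^-$ and $A_Q^+$. We also partition $V$ into clusters and choose numbers $s_v\in[4,8r]$ that are constant on clusters. Let $\pi(u,v)=s_u+s_v$ for vertices in different clusters, and $\pi(u,v)=0$ otherwise. Both $d$ and $\pi$ are pseudometrics.

**Lemma 4.** *In randomized polynomial time, we can compute these objects, a pseudometric $\gamma\ge d$, and a fractional matching $Y_Q$ on every segment, such that:*

- *(a) The deficiency $\operatorname{def}(Q)=d(Q)-|Y_Q|$ is at most $2\pi(Q)$.*
- *(b) For every walk $W=Q_1,\dots,Q_n$ from $u$ to $v$, each of $\|Y_{(u,v)}-\sum_jY_{Q_j}\|_1$, $\operatorname{exc}_\pi(W)$ and $2\operatorname{exc}_d(W)$ is at most $\operatorname{exc}_\gamma(W)$.*
- *(c) $\mathbb E\sum_{e\in E}w(e)\gamma(e)=O(\mathrm{OPT})$.*
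- *(d) Any full assignments of the sets $\bar R_v$ can be converted into assignments that meet the demands, increasing $H$ by $O(\mathrm{OPT})$ in expectation.*

*Proof.* Let $R_v=R(y_v)$ and $\kappa_v=r-|R_v|+1$. Put $\rho_1(u,v)=\rho(u,v)+|R_u\triangle R_v|$. By Lemma 1, $\mathbb E\sum_ew(e)\rho_1(e)=O(\mathrm{OPT})$. Also, $|\kappa_u-\kappa_v|\le\rho_1(u,v)$.

We use the following theorem [14]. Given $\delta>0$ and a graph with nonnegative edge lengths that excludes a fixed minor, one can efficiently sample a partition with two properties. Vertices in one part have graph distance at most $\delta$, and an edge of length $l$ is cut with probability $O(l/\delta)$. This applies to $G$, which excludes $K_9$.

Draw $\beta\in[0,1)$ uniformly, and give $v$ the level $\lfloor\log_2\kappa_v+\beta\rfloor$. For each level $j$, independently partition $G$ with lengths $\rho_1$ and $\delta=2^{j-3}$. A cluster consists of the vertices of level $j$ in one part of the $j$-th partition. Within a cluster, $\rho_1(u,v)\le\kappa_u/4$. For every edge $(u,v)$, conditionally on the sets $R_v$,

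$$(\kappa_u+\kappa_v)\Pr[u,v\text{ lie in different clusters}]=O(\rho_1(u,v)).\tag{4}$$

Indeed, if $\rho_1(u,v)\ge\min\{\kappa_u,\kappa_v\}$, then $\kappa_u+\kappa_v\le3\rho_1(u,v)$. Otherwise $\kappa_u$ and $\kappa_v$ are within a factor of two. Separation by level and separation by part then each have probability $O(\rho_1(u,v)/\kappa_u)$.

Pick a representative in each cluster, and let $o(v)$ be that of $v$. Obtain $\bar R_v$ from $R_{o(v)}$ by adding $\kappa_{o(v)}-1$ dummies private to the cluster. Put $s_v=4\kappa_{o(v)}$. Extending $y$ and $X$ by zeros on dummies, we have

$$\|y_{o(v)}-\mathbf 1_{\bar R_v}\|_1\le s_v.\tag{5}$$

For $Q=(u,v)$, let $Y_Q$ be $X_{o(u)o(v)}$ restricted to $A_Q^-\times A_Q^+$, and define

$$\gamma(u,v)=4\rho(o(u),o(v))+\pi(u,v)+2d(u,v).$$

This vanishes inside clusters and is $O(\rho_1(u,v)+\kappa_u+\kappa_v)$ between them. So (4) gives (c). In proving (a) and (b), we may assume that all vertices are representatives.

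For (a), let $u\ne v$. By (3) and (5), the rows of $X_{uv}$ indexed by $A_Q^-$ have total mass at least $d(Q)-s_u-s_v$. A column $b\notin\bar R_v$ has mass at most $y_v(b)$, and a column $b\in\bar R_u$ has mass at most $1-y_u(b)$. Removing these columns loses at most $s_u+s_v$ more.

For (b), the bounds on the two excesses follow from the definition of $\gamma$. By telescoping, it suffices to prove the matrix bound for a walk $u,m,v$. It is trivial if $m\in\{u,v\}$. Otherwise $\operatorname{exc}_\pi\ge2s_m$.

Consider first the entries $(a,b)$ in $A^-_{(u,v)}\times A^+_{(u,v)}$. There, $Y_{(u,m)}$ differs from $X_{um}$ only if $a\in\bar R_m$ or $b\notin\bar R_m$. Such a row has mass at most $1-y_m(a)$, and such a column at most $y_m(b)$, for a total of at most $s_m$. The same bound holds for $X_{mv}$ by symmetry. These entries thus contribute at most $4\operatorname{exc}_\rho+2s_m$. Every other nonzero entry of $Y_{(u,m)}$ or $Y_{(m,v)}$ involves a variable counted in (2). Those entries contribute at most $2\operatorname{exc}_d$.

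For (d), keep each variable of $R_v\cap R_{o(v)}$ in its given register. The set $R_v\setminus R_{o(v)}$ has at most $\kappa_{o(v)}/4$ elements, so it is at most half as large as the set of dummies. Hash it into the dummies by Lemma 2, with one map per cluster. Give each of its variables the register of its dummy, and empty the remaining registers. The result holds $R_v\supseteq U_v$. An edge inside a cluster gains expected Hamming distance at most $2|R_u\triangle R_v|$. Any other edge gains $O(\kappa_u+\kappa_v)$, which is covered by (4). ∎

From now on, the objects of Lemma 4 are fixed.

***Subdivision Trees.*** A *subdivision tree* is a finite ordered tree of segments in which the children of $(u,v)$ form a walk from $u$ to $v$. For an internal node $Q$, let $\operatorname{exc}_\delta(Q)$ be the excess of that walk. These numbers sum to $\operatorname{exc}_\delta(W)$, where $W$ is the walk of leaves.

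Consider a node $Q$ with children $Q_j$. A variable *occurs* in a segment if it lies in $A^-\cup A^+$. Call it *irregular* if it occurs in at least two children, and *regular* otherwise. Departures and arrivals alternate along a walk. Hence an irregular variable has at least two more occurrences in the children than in $Q$, and the total surplus is $2\operatorname{exc}_d(Q)$. It follows that:

- Irregular variables have at most $3\operatorname{exc}_d(Q)$ occurrences in the children, and at most $\operatorname{exc}_d(Q)$ in $Q$.
- A regular variable occurs in $Q$ exactly when it occurs in a child, and then on the same side.

Fix a *reference matching* $N$, that is, a set of disjoint ordered pairs of variables. Put $N[Q]=N\cap(A_Q^-\times A_Q^+)$ and $d_N(Q)=d(Q)-|N[Q]|$. Let $\lambda(Q)$ count the pairs of $N[Q]$ that have regular ends and lie in no $N[Q_j]$. The two facts give $\sum_j|N[Q_j]|\le|N[Q]|-\lambda(Q)+3\operatorname{exc}_d(Q)$, that is,

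$$d_N(Q)+\lambda(Q)\le\sum_jd_N(Q_j)+2\operatorname{exc}_d(Q).$$

Give each leaf the weight $d_N(Q)$ and each internal node the weight $2\operatorname{exc}_d(Q)$. These are nonnegative integers. Let $\ell(Q)$ be the total weight of the subtree of $Q$. By induction,

$$d_N(Q)\le\ell(Q),\qquad\sum_Q\lambda(Q)\le\ell_0:=\ell(\text{root})=d_N(W)+2\operatorname{exc}_d(W).\tag{6}$$

***Layered Matchings.*** We want a perfect matching on each node that nearly equals the sum of the matchings on its children. Sampling afresh at every node changes too much, while keeping one sample lets it decay. We therefore repair old samples with newer ones.

Let $\sigma,\tau$ be matchings on one segment. A component of the multigraph $\sigma+\tau$ is *augmenting* if it is a path whose first and last edges belong to $\tau$. Let $\sigma\triangleright\tau$ consist of $\sigma$ together with one pair for each augmenting component, joining its two ends. Note that no pair of $\sigma$ is removed.

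**Lemma 5.** *The set $\sigma\triangleright\tau$ is a matching of size at least $\max\{|\sigma|,|\tau|\}$. The operation acts separately on components, and*

$$\|\sigma\triangleright\tau-\sigma'\triangleright\tau'\|_1\le4\|\sigma-\sigma'\|_1+\|\tau-\tau'\|_1.$$

*Proof.* The ends of an augmenting component are unmatched by $\sigma$. Such a component has one more edge of $\tau$ than of $\sigma$, and no other component has a surplus. This gives the size bound.

For the inequality, pass through $\sigma\cap\sigma'$ and $\tau\cap\tau'$ and add edges one at a time. A new edge of $\tau$ touches no augmenting component and creates at most one. A new edge of $\sigma$ destroys at most two, creates at most one, and contributes itself. ∎

The coefficient 1 on $\tau$ matters: it lets us nest the operation without multiplying errors. Put

$$k=\lceil\log_2\log_2(4r)\rceil,\qquad\varepsilon=2^{-k}.$$

The *state* of a node $Q$ consists of layers $(F_i,\sigma_i)$ for $1\le i\le k$ and a perfect matching $M_Q$ on $Q$. Here $F_i\le Y_Q$ is a fractional matching and $\sigma_i$ is a matching. A *fresh* layer has $F_i=Y_Q$ and a random $\sigma_i$ with these marginals. It can be sampled efficiently, since the bipartite matching polytope is integral. With $\sigma_0=N[Q]$, define

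$$K_Q=\sigma_0\triangleright\big(\sigma_1\triangleright(\cdots\triangleright\sigma_k)\big).$$

At the root, all layers are fresh and $M_Q$ is any perfect matching containing $K_Q$. Any other node $Q$ obtains its state from that of its parent by the following *layer rule*.

1. *Restrict.* Replace each $F_i$ by the entrywise minimum of $F_i$ and $Y_Q$. Keep each pair of $\sigma_i$ with probability equal to its new entry divided by its old entry.
2. *Refresh.* For $i=1,\dots,k$ in order, let $z_i=|Y_Q|-|F_i|$. If $z_i>\operatorname{def}(Q)+2^{-i}d_N(Q)$, replace layer $i$ by a fresh one, so that $z_i$ becomes zero.
3. *Complete.* Start with $K_Q$. Add every pair of the parent's perfect matching that lies in $A_Q^-\times A_Q^+$ and has both ends unmatched. Extend arbitrarily to a perfect matching $M_Q$.

Always $N[Q]\subseteq M_Q$. The matrices $F_i$ and the decisions to refresh depend only on the segments along the path from the root, and not on the samples. Therefore $\sigma_i$ always has marginals $F_i$, and

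$$\mathbb E\big[d(Q)-|\sigma_i|\big]=\operatorname{def}(Q)+z_i.\tag{7}$$

**Lemma 6.** *For an internal node $Q$, let $\Delta(Q)=\|M_Q-\sum_jM_{Q_j}\|_1$. On every subdivision tree with leaf walk $W$,*

$$\mathbb E\sum_Q\Delta(Q)=O\big(k\operatorname{exc}_\gamma(W)+d_N(W)\big).$$

*Proof.* By (6) and Lemma 4(b), a bound of $O(k\operatorname{exc}_\gamma(W)+\ell_0)$ suffices. We account for the three steps in turn.

*Restricting.* Let $\sigma_{ij}$ and $K_j^-$ be the layers and the nested matching of child $Q_j$ after Step 1. For the analysis, delete all pairs with an irregular end from the layers of $Q$ and its children. For each $i\in\{0,\dots,k\}$, this deletes at most $4\operatorname{exc}_d(Q)$ pairs. Afterwards, different children use disjoint variables, and $\bigcup_j\sigma_{ij}\subseteq\sigma_i$. Let $\lambda_i$ count the remaining pairs of $\sigma_i$ missing from this union. Lemma 5 gives

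$$\Big\|K_Q-\sum_jK_j^-\Big\|_1\le16(k+1)\operatorname{exc}_d(Q)+4\sum_{i=0}^k\lambda_i.$$

Here $\lambda_0=\lambda(Q)$. A pair with regular ends has a positive entry in at most one $Y_{Q_j}$. So for $i\ge1$,

$$\mathbb E\lambda_i\le\Big|\Big(F_i-\sum_jY_{Q_j}\Big)^+\Big|\le\Big\|Y_Q-\sum_jY_{Q_j}\Big\|_1\le\operatorname{exc}_\gamma(Q).$$

By (6), the expected total over the tree is $O(k\operatorname{exc}_\gamma(W)+\ell_0)$.

*Refreshing.* Suppose that layer $i$ is refreshed at $Q$. Both before and after, the matching $\sigma_{i-1}\triangleright(\sigma_i\triangleright\cdots)$ contains $\sigma_{i-1}$. It thus changes by at most $2(d(Q)-|\sigma_{i-1}|)$ pairs. By Lemma 5, the same bound holds for $K_Q$.

For $i=1$, this bound is $2d_N(Q)<4z_1$. For $i>1$, layer $i-1$ has already been processed. By (7), the expected change is at most

$$2\big(2\operatorname{def}(Q)+2^{1-i}d_N(Q)\big)<4z_i.$$

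In both cases, $z_i$ denotes the value just before the refresh.

Now use $z_i$ as a potential. It is zero at the root. When a node $Q$ is subdivided, we have

$$\sum_j|Y_{Q_j}|\le|Y_Q|+\operatorname{exc}_\gamma(Q),\qquad\sum_j\big|\min\{F_i,Y_{Q_j}\}\big|\ge|F_i|-\operatorname{exc}_\gamma(Q).$$

So after Step 1, the sum of the children's values of $z_i$ exceeds the parent's value by at most $2\operatorname{exc}_\gamma(Q)$. All refreshes of layer $i$ therefore remove at most $2\operatorname{exc}_\gamma(W)$ of potential. Summing over the layers and adding the first part gives

$$\mathbb E\sum_Q\Big\|K_Q-\sum_jK_{Q_j}\Big\|_1=O\big(k\operatorname{exc}_\gamma(W)+\ell_0\big).\tag{8}$$

*Completing.* Call the pairs of $M_Q\setminus K_Q$ *fillers*. Among the children of each node, designate one with largest $\ell$ as *heavy*, and call the others *light*.

Consider a lost pair $(a,b)$ of $M_Q$. If it belongs to $K_Q$, it is counted in (8). Otherwise choose children with $a\in A^-_{Q_j}$ and $b\in A^+_{Q_{j'}}$. If $K_{Q_j}$ matches $a$ or $K_{Q_{j'}}$ matches $b$, the pair that does so is not in $K_Q$ and is counted in (8). If neither happens, then $j\ne j'$, since Step 3 would otherwise have kept $(a,b)$. In that case $a$ or $b$ belongs to a filler of a light child.

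Each pair is charged at most twice in this way. By (1), it remains to bound the expected number of fillers at light nodes. Since $|K_Q|\ge\max\{|\sigma_0|,|\sigma_k|\}$, we obtain from (6), (7) and Lemma 4(a) that

$$
\begin{aligned}
\mathbb E|M_Q\setminus K_Q|&\le\min\{d_N(Q),\ 2\operatorname{def}(Q)+\varepsilon d_N(Q)\}\\
&\le\varepsilon\min\{\ell(Q),r\}+\min\{\ell(Q),4\pi(Q)\}.
\end{aligned}\tag{9}
$$

Along a path to the root, $\ell$ at least doubles from one light node to the next. We claim that for $t\ge1$,

$$\sum_{Q\text{ light}}\min\{\ell(Q),t\}\le(2+\log_2t)\,\ell_0.\tag{10}$$

Each unit of weight lies in the subtrees of at most $1+\log_2t$ light nodes with $\ell<t$. The nodes with $\ell\ge t$ form a tree with at most $\ell_0/t$ leaves. That tree contains the heavy sibling of each of its light nodes, so it has at most $\ell_0/t$ light nodes. This proves (10). Since $\varepsilon\log_2(4r)\le1$, the first terms of (9) sum to at most $\ell_0$.

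For the second terms, only nodes $Q=(u,v)$ with ends in different clusters matter. Each contributes at most $\min\{\ell(Q),4s_u\}+\min\{\ell(Q),4s_v\}$. By symmetry, we bound the first summand.

Cut the vertex sequence of $W$ into maximal *stretches* inside one cluster. If such a node $Q$ starts in a given stretch, its subtree contains the leaf that leaves the stretch. So the light nodes that start there lie on one path to the root. The first stretch contributes at most $\ell_0$, by a geometric sum, and the last contributes nothing.

Consider an inner stretch, and let $s$ be its value of $s_v$. Its light nodes with $\ell\le4s$ contribute at most $8s$. At most $k$ of them have $4s<\ell\le4s/\varepsilon$, and these contribute at most $4ks$. The values $s$ of the inner stretches sum to at most $\operatorname{exc}_\pi(W)/2$, so the total so far is $O(k\operatorname{exc}_\gamma(W)+\ell_0)$. Every remaining node contributes $4s\le\varepsilon\min\{\ell(Q),32r/\varepsilon\}$. By (10), these contributions sum to $O(\ell_0)$. ∎

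***From Matchings to Assignments.*** Below, $f_v$ is a full assignment of $\bar R_v$. For a perfect matching $M$ on $Q=(u,v)$, let $Mf_u$ be obtained by replacing each departing variable with its partner. Define

$$\operatorname{err}(Q,M)=\operatorname{ham}(Mf_u,f_v).$$

Then $\operatorname{ham}(f_u,f_v)\le d(Q)+\operatorname{err}(Q,M)$. Replacing $M$ by another perfect matching $M'$ changes the error by at most $|M\setminus M'|$.

**Lemma 7.** *Let $M_1,\dots,M_n$ be perfect matchings on the steps of a walk from $u$ to $v$, and let $M$ be perfect on $(u,v)$. Then*

$$\operatorname{ham}(Mf_u,\ M_n\cdots M_1f_u)\le2\Big\|M-\sum_jM_j\Big\|_1.$$

*Proof.* Mark both ends of each pair on which $M$ and $\sum_jM_j$ differ. Suppose that a register holds unmarked variables in both $f_u$ and $Mf_u$. Then the $M_j$ perform the replacement made there by $M$, if there is one, exactly once. They do not otherwise touch these variables, so the two results agree on this register. Each marked variable excludes at most one register. ∎

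***Processing a Region.*** Jumps cause a difficulty. In $P_1;P_2$, the segment from the start to the midpoint has up to three possible parents, one for each exit of $P_2$. Their states may propose different matchings. We limit this disagreement by making all matchings in a region respect one reference matching.

We identify a region $L$ with the segment $(S_L,T_L)$. Sums over $e\in L$ range over its links. We ignore links and subprograms of weight zero, and vertices incident only to them may receive arbitrary full assignments of their sets.

**Lemma 8.** *Let $N$ be a perfect matching on a region $L$, and let assignments at $S_L$ and $T_L$ be given. In randomized polynomial time, we can assign the other vertices of the skeleton and choose perfect matchings $M_e\supseteq N[e]$ on its links such that*

$$\mathbb E\sum_{e\in L}w(e)\operatorname{err}(e,M_e)\le w(L)\operatorname{err}(L,N)+O(\Psi),$$

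*where*

$$\Psi=k\Big(\sum_{e\in L}w(e)\gamma(e)-w(L)\gamma(L)\Big)+\sum_{e\in L}w(e)d_N(e).$$

*Proof.* Let $W$ be the walk of links in a random execution of $L$. Then $\Psi=w(L)\,\mathbb E[k\operatorname{exc}_\gamma(W)+d_N(W)]$. Let $\Pi$ be the body of $L$, or the whole program if $L$ is the top region.

We descend the parse tree of $\Pi$ and stop at links. For each subprogram $P$ and each exit $Z$ with $w_Z(P)>0$, we keep a state on $(S_P,Z_P)$ with reference $N$. Let $M_{P,Z}$ be its perfect matching, and put

$$\operatorname{Err}(P)=\sum_Zw_Z(P)\operatorname{err}\big((S_P,Z_P),M_{P,Z}\big).$$

The states of $\Pi$ are initialized as roots. For the top region, $M_{\Pi,T}=N$, so $\operatorname{Err}(\Pi)=w(L)\operatorname{err}(L,N)$.

*Loop node.* If $L$ is a loop, give each of its five new edges $e$ any perfect matching containing $N[e]$. The edge $(S_L,T_L)$ receives $N$. Assign the four special vertices of $\Pi$ so that the other four edges have error zero.

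For each exit $Z$, let $W_Z$ be the three-step walk from $S_L$ through $S_\Pi$ and $Z_\Pi$. It ends at $T_L$ if $Z=B$, and at $S_L$ otherwise. Compare its three matchings with $N$ in the first case, and with the empty matching in the second.

If a pair of $N$ is lost, its departing variable is matched in some step by a pair outside $N$. So at most $d_N(W_Z)$ pairs are lost. By (1) and Lemma 7, the error on $(S_\Pi,Z_\Pi)$ is at most $2\operatorname{exc}_d(W_Z)+4d_N(W_Z)$, plus $\operatorname{err}(L,N)$ when $Z=B$.

Each iteration in $W$ subdivides one of the walks $W_Z$. By (6) and the additivity of excess, the terms $2\operatorname{exc}_d(W_Z)+4d_N(W_Z)$ sum over the iterations to $O(\operatorname{exc}_d(W)+d_N(W))$. Since $w(S_L,T_L)+w_B(\Pi)=w(L)$, we conclude that

$$\operatorname{Err}(\Pi)+w(S_L,T_L)\operatorname{err}(L,N)\le w(L)\operatorname{err}(L,N)+O(\Psi).$$

*Parallel nodes.* Both branches copy the states of $P$. The total error is unchanged.

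*Series nodes.* Let $P=P_1;P_2$ have midpoint $m$. The part $P_1$ copies the states of $P$ for exits $B$ and $C$. If $w(P_2)=0$, nothing else is needed.

Otherwise, for each $Z$ with $w_Z(P_2)>0$, apply the layer rule to the state of $(P,Z)$, with children $(S_P,m)$ and $(m,Z_P)$. Let $\Delta(P,Z)$ be the resulting discrepancy. The state of the second child becomes that of $(P_2,Z)$. The state of the first is a *proposal*, with perfect matching $M'_Z$.

Independently choose $Z^*$ with probabilities $w_Z(P_2)/w(P_2)$. Adopt its proposal as the state of $(P_1,T)$, and set $f_m=M'_{Z^*}f_{S_P}$.

The error on $(S_P,m)$ is now zero. All proposals contain $N[(S_P,m)]$, so $|M'_Z\setminus M'_{Z^*}|\le d_N(S_P,m)$. By Lemma 7, the error of $(P_2,Z)$ exceeds that of $(P,Z)$ by at most

$$2\Delta(P,Z)+\mathbf 1[Z\ne Z^*]\,d_N(S_P,m).$$

Two independent exits can differ only if one of them is a jump. Thus the expected value of $\operatorname{Err}(P_1)+\operatorname{Err}(P_2)-\operatorname{Err}(P)$ is at most

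$$2\sum_Zw_Z(P_2)\,\mathbb E\Delta(P,Z)+2\big(w_B(P_2)+w_C(P_2)\big)\,d_N(S_P,m).\tag{11}$$

*Links.* An atomic statement or an inner loop uses only one exit. The matching of that state is $M_e$.

It remains to sum (11) over the series nodes. A random execution of $\Pi$ defines a subdivision tree whose leaves are the links it traverses. Its internal nodes are the series compositions in which both parts are executed. Every executed subprogram corresponds to the node that carries its start and the exit it uses.

We claim that our state for $(P,Z)$ has the same distribution as the state that the layer rule gives to this node, conditioned on $P$ being executed and left through $Z$. Under that condition, the segments of the node's ancestors are independent of the choices made inside $P$. The claim therefore passes from $P$ to the copied states and to $(P_2,Z)$. Given that $P_1$ ends at $m$, the exit of $P_2$ has exactly the distribution of $Z^*$. So the claim passes to $(P_1,T)$ as well, and follows by induction.

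The first terms of (11) thus sum to $2w(\Pi)$ times the expected total discrepancy of the random tree. By Lemma 6 this is $O(\Psi)$, because the executions of $\Pi$ are disjoint subwalks of $W$.

For the second terms, an execution of $\Pi$ contains at most one jump outside its inner loops. Consider the series nodes whose second part contains that jump. Their first parts are disjoint. By (6), their values $d_N(S_P,m)$ sum to at most the value $\ell_0$ of the tree. The second terms of (11) thus sum to at most $2w(\Pi)\,\mathbb E\ell_0=O(\Psi)$. ∎

***Proof of Theorem 1.*** Solve (3) and apply Lemma 4. Put $\Gamma=\sum_{e\in E}w(e)\gamma(e)$.

First choose the reference matchings, by a separate use of the layer rule with the empty reference. The top region is the root, and every link obtains its state from that of its region. This gives a perfect matching $N_e$ on every link and $N_L$ on every region.

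The random run defines a subdivision tree in which the children of an execution of a region are the links it traverses. Each parent–child pair of states in this tree is distributed as in our construction. Moreover, $\sum_j|M_{Q_j}\setminus M_Q|\le\Delta(Q)$ at every node. Lemma 6 and $d\le\gamma$ give

$$\mathbb E\sum_L\sum_{e\in L}w(e)\,|N_e\setminus N_L|=O(k\Gamma).\tag{12}$$

Now assign the entry arbitrarily, and assign the exit so that the top region has error zero. Process the regions from the outside in, applying Lemma 8 with $N=N_L$. For each link $e\in L$, we have $N_e\cap N_L\subseteq N_L[e]\subseteq M_e$. Hence

$$d_{N_L}(e)\le|N_e\setminus N_L|,\qquad\operatorname{err}(e,N_e)\le\operatorname{err}(e,M_e)+|N_e\setminus N_L|.$$

Substitute these inequalities into Lemma 8 and sum over the regions. Each loop appears once as a link and once as a region. Its error has coefficient 1 both times and cancels. The nonnegative differences involving $\gamma$ telescope to at most $\Gamma$. Together with (12), we get

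$$\mathbb E\sum_{e\in E}w(e)\operatorname{err}(e,N_e)=O(k\Gamma).$$

Thus $\mathbb EH(f)=O(k\Gamma)$. By Lemma 4(c,d), we obtain an allocation of expected cost $O(k)\cdot\mathrm{OPT}$. The algorithm solves one linear program and creates $O(|G|)$ states, each in polynomial time. ∎

## 4 Arbitrary Control-flow Graphs

***The Upper Bound.*** Minimize $\sum_{(u,v)\in E}w(u,v)\|y_u-y_v\|_1$ over vectors $y_v\in[0,1]^D$ that sum to $r$ and equal 1 on the demands, with blanks as before. The optimum is at most $4\,\mathrm{OPT}$. Set $f_v=h(R(y_v))$, using Lemma 1 and Lemma 2 with $q=r$. The expected cost is $O(\log r)\cdot\mathrm{OPT}$.

***Sets do not Determine the Cost.*** The lower bound starts from a midpoint argument of the kind used for diamond graphs [26]. Kuszmaul [25] proves related lower bounds for history-independent allocation. Put $\alpha=1+\frac14\lfloor\log_2r\rfloor$. Call two $r$-subsets of $[2r]$ *adjacent* if they differ by one exchange.

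**Lemma 9.** *Choose any full assignment $g(R)$ for each $r$-subset $R$ of $[2r]$. The average of $\operatorname{ham}(g(R),g(R'))$ over adjacent pairs is at least $\alpha$.*

*Proof.* Let $a(l)\ge l$ be the average over pairs with $|R\setminus R'|=l$. For even $l$, form a midpoint $R''$ by removing a random half of $R\setminus R'$ from $R$ and adding an independent random half of $R'\setminus R$.

Each of the $l$ chains of $(g(R),g(R'))$ has both ends absent from $R''$ with probability $1/4$. In that case, its $c$ registers have only $c-1$ variables of the chain available, so one of them is foreign in $g(R'')$. Therefore $2a(l/2)\ge a(l)+l/4$. Divide by $l$, and iterate from the largest power of two not exceeding $r$. ∎

***Two Ingredients.*** A unique game is a regular multigraph with a permutation $\varphi_{pq}$ of $[n]$ on each edge $(p,q)$, where $\varphi_{qp}=\varphi_{pq}^{-1}$. A labeling satisfies this edge if $\varphi_{pq}$ maps the label of $p$ to that of $q$. The Unique Games Conjecture [27], in its standard regular form, says the following. For every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish games in which a $1-\delta$ fraction of the edges can be satisfied from games in which at most a $\delta$ fraction can.

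For a function $f$ on $\Omega^n$ with the uniform measure, let $I(f)=\sum_i\Pr[f(x)\ne f(x^{(i)})]$, where $x^{(i)}$ resamples coordinate $i$. We use Friedgut's junta theorem for product spaces [28, Section 10.3]: if $f$ is Boolean and $I(f)\le I$, then $f$ agrees outside an $\eta$ fraction of inputs with a function of at most $t(|\Omega|,I,\eta)$ coordinates. Applying it to the indicator of each value extends it to functions $\Omega^n\to\Omega$.

***The Reduction.*** Fix $r$, and take $\delta$ sufficiently small in terms of $r$. For an $r$-subset $R$ of $[2r]$, let $\Omega_R$ be its set of $r!$ full assignments. Create a vertex $(p,R,x)$ with demand $R$ for every game vertex $p$, every $R$, and every $x\in\Omega_R^n$. Edge weights are given by three distributions, with all choices uniform.

1. *Exchange edges, of total weight 1.* Choose $p$, adjacent sets $R,R'$, and $x$. Join $(p,R,x)$ to $(p,R',x')$, where $x'$ replaces the departing variable by the arriving one in every coordinate.
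2. *Noise edges, of total weight $n/r$.* Choose $p,R,x,i$, and join $(p,R,x)$ to $(p,R,x^{(i)})$.
3. *Game edges, of total weight $1/(\delta r)$.* Choose an oriented game edge $(p,q)$, a set $R$ and $x$. Join $(q,R,x)$ to $(p,R,x\circ\varphi_{pq})$.

To obtain a CFG with a profile, add an entry and an exit. For an edge $uv$ of weight $\omega$, take the run that enters at $u$, makes $J$ round trips to $v$, and exits from $u$. Give it coefficient $\omega/(2J)$. Choose $J$ so that the coefficients sum to at most $1/r$. Entry and exit edges then cost at most 1 in total. All other assignments are full, so the remaining cost is the weighted Hamming distance over the three kinds of edges.

***Completeness.*** Suppose that a labeling satisfies a $1-\delta$ fraction of the game. Give $(p,R,x)$ the assignment $x_i$, where $i$ is the label of $p$. Each kind of edge costs at most 1. Hence $\mathrm{OPT}\le4$.

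***Soundness.*** Suppose that no labeling satisfies more than a $\delta$ fraction, but some allocation has cost at most $\alpha/2\le r$. View it as a family of functions $f_{p,R}:\Omega_R^n\to\Omega_R$, and put $\eta=1/(48r)$.

The noise edges give $\mathbb E_{p,R}I(f_{p,R})\le r^2$. Call $(p,R)$ *good* if $I(f_{p,R})\le r^2/\eta$. At most an $\eta$ fraction are not good. Each good function is $\eta$-close to a function of a nonempty set $J_{p,R}$ of at most $t=t(r)$ coordinates. Put $J_{p,R}=\{1\}$ for the others.

For fixed $R$, label every $p$ by a random element of $J_{p,R}$. Since this satisfies at most a $\delta$ fraction of the game, $\varphi_{pq}(J_{p,R})$ meets $J_{q,R}$ on at most a $\delta t^2$ fraction of the edges.

Consider any other edge with two good ends. The two approximating functions, evaluated at $x\circ\varphi_{pq}$ and $x$, are independent. Their probability of disagreement is therefore at least the distance of the first from a constant function. Thus the distance of $f_{p,R}$ from a constant is at most

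$$\Pr_x\big[f_{p,R}(x\circ\varphi_{pq})\ne f_{q,R}(x)\big]+3\eta.$$

The game edges bound the average of this probability by $\delta r^2$. So the average distance of $f_{p,R}$ from its most frequent value $g_p(R)$ is at most $\delta r^2+\delta t^2+5\eta\le6\eta$, by the choice of $\delta$.

Apply Lemma 9 to each $g_p$. Both ends of a random exchange edge are uniform, so these edges cost at least $\alpha-12\eta r=\alpha-\frac14>\alpha/2$. This is a contradiction. The gap is therefore larger than $\alpha/8\ge(\log_2r)/32$, which completes the proof of Theorem 2. ∎

## 5 Optimal Placement of Bank Selection Instructions

***Objective.*** Let $r=1$, and regard the variables as memory banks. Our cost is then the number of executed bank selection instructions. Let $V_a$ be the set of vertices that demand bank $a$, ignoring unused banks, and let $V_0$ consist of the entry and exit.

An allocation is a family of disjoint sets $S_a\supseteq V_a$ that avoid $V_0$. All other vertices receive $\bot$. The cost is the sum over $a$ of the weight of the edges entering $S_a$.

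***Our Algorithm.*** Every run enters and leaves $S_a$ equally often. The cost is therefore $\frac12\sum_a\operatorname{cut}(S_a)$, where $\operatorname{cut}$ is the cut function of the underlying undirected graph.

For each $a$ separately, let $S_a^*$ be the inclusion-minimal minimum cut that contains $V_a$ and avoids $V_0$ and all other $V_{a'}$. Then $\operatorname{cut}(S_a^*)\le\operatorname{cut}(S_a)$ for every allocation. As in [18], these isolating cuts are disjoint. Indeed,

$$\operatorname{cut}(S_a^*\setminus S_{a'}^*)+\operatorname{cut}(S_{a'}^*\setminus S_a^*)\le\operatorname{cut}(S_a^*)+\operatorname{cut}(S_{a'}^*).$$

Both differences are feasible cuts for their banks, so both are minimum. Minimality then forces $S_a^*\cap S_{a'}^*=\emptyset$.

The sets $S_a^*$ thus form an optimal allocation. Contract $V_0$ and each $V_a$ to a terminal. The isolating cut lemma [19] computes the minimal minimum cut between each of $t$ terminals and the rest by $O(\log t)$ maximum flows on graphs of linear size. This proves Theorem 3. ∎

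The theorem is consistent with the NP-hardness results in [10,11], since code-size weights need not form a profile.

## 6 Conclusion

For the number of executed register switches, structured programs admit an $O(\log\log r)$-approximation in time polynomial in $r$. On arbitrary CFGs, the best ratio is $\Theta(\log r)$ under the Unique Games Conjecture, and one register can be handled exactly. The results require profile weights and do not cover code size. We have not optimized the constants or implemented the algorithms. Whether structured programs admit a constant ratio remains open.
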